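# Equilibrium and Lagrange Multipliers: Non-$C^1$ Constraints and Integrability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Do Lagrange's equations have a solution when the constraints are differentiable but not $C^1$, and a field of prices replaces the gradient of a maximand? We prove:

a) Let a firm with at least two outputs face a Lipschitz inverse demand whose prices lie between positive bounds. Marginal cost pricing equilibria exist for all differentiable cost functions with the usual boundary behavior *if and only if* demand is generated by a utility function. (For $C^1$ costs no such condition is needed.)

b) Suppose that there are at least two outputs, and that a continuous inverse demand violates the integrability conditions at a dense set of points of differentiability. If the equilibria of a $C^1$ cost function form a compact set, an arbitrarily small change in costs and marginal costs removes them all. The new cost function is everywhere differentiable.

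c) Consider a nonvanishing $C^1$ field and any number of $C^2$ equality constraints leaving at least two degrees of freedom. A regular solution of Lagrange's equations survives all small differentiable perturbations of the constraints *if and only if* it is a strict local constrained extremum of a function whose gradient is locally proportional to the field.

The last section compares these results with earlier work on marginal cost pricing and on derivatives.

## I Introduction

Economists establish the solvability of first order conditions in two ways. When something is being maximized, they take a maximizer and apply the multiplier rule. When nothing is, as in a market with several consumers, they apply a fixed point theorem. The first argument needs derivatives to exist. The second also needs them to be continuous.

Hurwicz and Richter [16] showed how little smoothness the first argument requires. Among their reasons for studying first order conditions they named marginal cost pricing under increasing returns. But that is a problem of equilibrium as well as of optimization, and their results leave a basic question open. If marginal costs exist everywhere, is there an output at which they equal the prices that clear the market?

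One might expect so. Derivatives have the intermediate value property, and that settles the case of one output. The existence theorems for nonsmooth technologies do not settle the other cases. They admit any price in Clarke's generalized gradient, and such a price need not be the marginal cost, even where the marginal cost exists.

We answer the question, and the answer is the classical integrability condition of demand theory. There are three parts:

a) a necessary and sufficient condition on demand for existence of equilibrium;

b) a theorem on removing all equilibria of a given technology;

c) a classification of the regular solutions that cannot be removed.

Under (a), we show for Lipschitz inverse demands, with prices between positive bounds, that existence for all admissible differentiable costs is equivalent to the presence of a representative consumer. With two or more outputs, failure of the integrability conditions at one point yields a cost function with no equilibrium that is $C^\infty$ except at one point. Under (b), we show that if these conditions fail on a dense set, cost functions without equilibria approximate every $C^1$ cost function whose equilibria form a compact set. Under (c), we treat any number of equality constraints leaving at least two degrees of freedom. For a nonvanishing $C^1$ field, the regular solutions that survive differentiable perturbations are exactly those that the non-$C^1$ multiplier rule of [16] supplies at strict local extrema.

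The proofs of nonexistence rest on one lemma. It starts from a kink of the cost function and compresses the kink into a thin cusp. At the tip of the cusp the function becomes differentiable, and its gradient differs from the price. The lemma has one version for saddles, which applies to every continuous demand. It has another for extrema, which uses the failure of integrability.

The paper is arranged as follows.

- II. Notation and Terminology.
- III. Constrained Equilibrium. States the problem and proves the Fundamental Lemma.
- IV. The Integrability Criterion.
- V. The Integrability Criterion Is Sufficient. Theorem 1.
- VI. The Integrability Criterion Is Necessary. Theorems 2 and 3, and an economy with two consumers.
- VII. Several Constraints. Theorem 4.
- VIII. Comparison of $C^1$ and Differentiable Constraints.
- IX. Appendix. Smoothing, and the theorem of Frobenius.
- X. Historical Comments and Comparisons.

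## II Notation and Terminology

We write $|x|$ for the Euclidean norm, $B_r(x)$ for the closed ball, and $a_+=\max\{a,0\}$. *Differentiable* means Fréchet differentiable, at every point of the domain unless a point is specified. A function $\psi$ is *homogeneous* if $\psi(sx)=s\psi(x)$ for all $s\ge0$.

For a locally Lipschitz function $c$, the *generalized gradient* $\partial c(x)$ is the convex hull of the limits of gradients at points tending to $x$. We use these facts from [5, Chapter 2].

i) The set $\partial c(x)$ is nonempty, compact and convex, and depends upper semicontinuously on $x$. It contains $\nabla c(x)$ whenever that exists.

ii) The generalized gradient of a sum lies in the sum of the generalized gradients. That of a finite maximum or minimum lies in the convex hull of those of the active functions.

iii) The usual rules hold for multiplication by a $C^1$ function and for composition with a local $C^1$ diffeomorphism.

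If $\psi$ is Lipschitz and homogeneous, the definition and Euler's identity give
$$\partial\psi(sx)=\partial\psi(x)\subseteq\partial\psi(0)\quad(s>0),\qquad p\cdot x=\psi(x)\quad(p\in\partial\psi(x)).\tag{1}$$

## III Constrained Equilibrium

### III.A Lagrange Points and Marginal Cost Pricing

Let $\pi$ be a field of row vectors on an open subset of $\mathbb R^N$, and let $h$ be a differentiable map from that set to $\mathbb R^k$. We call $u$ a *Lagrange point* of $h$ if, for some $\mu\in\mathbb R^k$,
$$h(u)=0,\qquad \pi(u)+\mu^Th'(u)=0.\tag{2}$$
When $\pi=f'$, these are the first order conditions for maximizing $f$ subject to $h=0$.

Our main case has one constraint. A firm produces outputs $x\in\mathbb R^n$ from $z=c(x)$ units of a numeraire. The *inverse demand* $P(x,z)\in\mathbb R^n$ is the price vector at which the rest of the economy buys $x$ when it gives up $z$. A *(marginal cost pricing) equilibrium* is a point $x$ with
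$$\nabla c(x)=P(x,c(x)).\tag{3}$$
This is (2) with $\pi=(P,-1)$ and $h(x,z)=z-c(x)$.

For locally Lipschitz $c$, we call $x$ a *generalized equilibrium* if
$$P(x,c(x))\in\partial c(x).$$

Wherever $P$ is differentiable, its *Antonelli matrix* $\mathcal A$ is defined by
$$\mathcal A_{ij}=\frac{\partial P_i}{\partial x_j}+P_j\frac{\partial P_i}{\partial z}.\tag{4}$$
A *twist point* is an interior point of the domain of $P$ at which $P$ is differentiable and $\mathcal A$ is not symmetric.

### III.B The Fundamental Lemma

Put $\bar z=c(\bar x)$ and $\bar p=P(\bar x,\bar z)$. We say that $c$ has a *kink* at $\bar x$, with *shape* $\psi$, if near $\bar x$
$$c(x)=\bar z+\bar p\cdot(x-\bar x)+\psi(x-\bar x),$$
where $\psi$ is Lipschitz and homogeneous, $0\in\partial\psi(0)$, and $0\notin\partial\psi(x)$ for $x\ne0$.

**Fundamental Lemma.** *Let $n\ge2$, let $P$ be continuous near $(\bar x,\bar z)$, and let $c$ have a kink at $\bar x$ with shape $\psi$. Suppose that one of the following holds.*

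*A) (Saddles.) The function $\psi$ is linear on a neighborhood of some $e\ne0$ with $\psi(e)=0$.*

*B) (Extrema.) Away from the origin $\psi$ is everywhere positive or everywhere negative, and $(\bar x,\bar z)$ is a twist point.*

*Then for every sufficiently small $\varepsilon>0$ we can change $c$ inside $B_\varepsilon(\bar x)$ to a function $\tilde c$, Lipschitz on a neighborhood of that ball, such that:*

*i) $\tilde c(\bar x)=\bar z$, and $\tilde c$ is differentiable at $\bar x$ with $\nabla\tilde c(\bar x)\ne\bar p$;*

*ii) $\tilde c$ has no generalized equilibrium in $B_\varepsilon(\bar x)\setminus\{\bar x\}$;*

*iii) on $B_\varepsilon(\bar x)$, every generalized gradient of $\tilde c$ is within $\varepsilon$ of the set $\partial c(\bar x)$.*

**Proof.** Replace $P$ by
$$(x,z)\mapsto P(\bar x+x,\ \bar z+\bar p\cdot x+z)-\bar p.$$
We may then assume that $\bar x=0$, $\bar z=0$, $\bar p=0$ and $c=\psi$. In case (B) the derivative $P_x(0,0)$ is now the original Antonelli matrix $\mathcal A$.

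Let $L$ be a Lipschitz constant for $\psi$, and let $\varepsilon\le1$. Every replacement for $\psi$ constructed below is bounded in absolute value by $(L+1)|x|$. Along its graph over $B_r(0)$, therefore, $|P|$ is at most
$$m(r)=\sup\{|P(x,z)|:\ |x|\le r,\ |z|\le(L+1)r\},$$
and $m(r)\to0$ as $r\to0$.

By (1) and upper semicontinuity, there is an $\eta_0>0$ with $|p|\ge\eta_0$ for all $p\in\partial\psi(x)$ and $x\ne0$. Take $\varepsilon$ so small that $m(\varepsilon)<\eta_0$. Then (ii) holds wherever $\psi$ is left unchanged.

**Part A.** Choose orthogonal coordinates $x=(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$ with $e$ on the positive $t$-axis. By homogeneity there are $K>1$ and $\nu\ne0$ with
$$\psi(t,\xi)=\nu\cdot\xi\qquad\text{when } t>(K-1)|\xi|.\tag{5}$$

We first reduce the slopes, then enlarge the region (5), and finally compress its complement.

a) Let $\sigma:[0,\infty)\to[0,1]$ be smooth, with $|r\sigma'(r)|\le1/(4K)$. Define
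$$\Theta(x)=\bigl(t+K\sigma(|x|)(t+|x|),\ \xi\bigr).$$
Away from the origin, $\Theta$ is smooth and nonzero. The $t$-derivative of its first component is at least $1/2$, and the gradient of that component has norm at most $2K+2$. So $\Theta'$ and its inverse are bounded by a constant $C\ge2$ depending only on $K$.

Fix $\alpha\in(0,1)$ with $2\alpha LC\le\varepsilon$, and put $\eta_1=\alpha\eta_0/C$. Fix $r_0<\varepsilon$ with $m(r_0)<\eta_1$.

b) Choose a smooth function $\lambda$ with values in $[\alpha,1]$, equal to $\alpha$ on some interval $[0,r_1]$ and to $1$ for $r\ge r_0$, such that
$$L|r\lambda'(r)|\le\lambda(r)\min\{\eta_0/2,\varepsilon\}.$$
This is possible because the change in $\lambda$ can be spread over an arbitrarily long interval of $\log r$. Replace $\psi$ by $\lambda(|x|)\psi(x)$. By the product rule, its generalized gradients off the origin have norm at least $\alpha\eta_0/2\ge\eta_1$. They lie within $\varepsilon$ of $\partial\psi(0)$, since that set is convex and contains $0$.

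c) For the same reason we can choose $\sigma$ in (a) equal to $1$ on some $[0,r_2]$ and to $0$ for $r\ge r_1/2$. On $B_{r_1}(0)$ replace $\alpha\psi$ by $\alpha\psi\circ\Theta$. Off the origin, the generalized gradients of this function have norms between $\eta_1$ and $\varepsilon/2$.

On $B_{r_2}(0)$ it is the homogeneous function
$$\psi_1(t,\xi)=\alpha\psi\bigl((K+1)t+K|x|,\ \xi\bigr).$$
With $\kappa=1/(K+1)$, it follows from (5) that
$$\psi_1(t,\xi)=\alpha\nu\cdot\xi\qquad\text{when } t>-\kappa|\xi|.\tag{6}$$

d) For small $t_0>0$, choose an increasing homeomorphism $w$ of $\mathbb R$ that is the identity outside $(-t_0,0)$, is $C^1$ on $(-\infty,0)$, and satisfies
$$\frac{m\bigl((1+2/\kappa)|t|\bigr)}{\eta_1}<w'(t)\le2\quad(-t_0<t<0),\qquad \lim_{t\uparrow0}w'(t)=0.\tag{7}$$
Such a function exists because $m(r)\to0$. On $B_{r_2}(0)$ put
$$\tilde c(t,\xi)=\psi_1(w(t),\xi).$$
By (6), this differs from $\psi_1$ only where $-t_0<t<0$ and $|\xi|<t_0/\kappa$. We take $t_0$ so small that this set lies in $B_{r_2/2}(0)$. Property (iii) follows from $w'\le2$.

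Let $0\ne x\in B_{r_2}(0)$. If $w(t)>-\kappa|\xi|$, then $\tilde c$ is linear near $x$, with a gradient of norm at least $\eta_1>m(r_0)$. Otherwise $t<0$ and $\kappa|\xi|\le|w(t)|\le2|t|$. Every generalized gradient at $x$ then has norm at least $\eta_1\min\{w'(t),1\}$, which exceeds $m(|x|)$ by (7) and the choice of $r_0$. Together with (b) and (c), this proves (ii).

Finally, $\tilde c-\alpha\nu\cdot\xi$ vanishes outside the cusp $\{t\le0,\ \kappa|\xi|\le|w(t)|\}$. Inside the cusp it is $O(|w(t)|)=o(|x|)$. So $\nabla\tilde c(0)=(0,\alpha\nu)\ne0$, which proves (i).

**Part B.** Replacing $c$ by $-c$ and $P(x,z)$ by $-P(x,-z)$ if necessary, assume that $\psi(x)\ge\eta|x|$, where $0<\eta\le\varepsilon$.

a) *A normal form.* The antisymmetric part of $-\mathcal A$ is nonzero. So there are orthogonal coordinates $x=(t,y,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which it is the map
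$$x\mapsto(3\beta y,\ -3\beta t,\ A\xi),$$
with $\beta>0$ and $A$ antisymmetric. (When $n=2$, omit $\xi$ throughout.) Define
$$Mx=(5\beta y,\ -\beta t,\ \beta\xi+A\xi),\qquad S=M+\mathcal A.$$
Then $S$ is symmetric. The matrix $M$ has no real eigenvalue $\le0$, so there is a $\gamma>0$ with
$$|Mx+\lambda x|\ge\gamma|x|\qquad\text{for all }x\text{ and all }\lambda\ge0.\tag{8}$$

Since $P$ is differentiable at the origin, there are a constant $C$ and a nondecreasing function $e$, with $e(r)\to0$ as $r\to0$, such that for small $x$ and $s$
$$\bigl|P(x,\tfrac12x^TSx+s)-\mathcal Ax\bigr|\le e(|x|)|x|+C|s|.\tag{9}$$

b) *The cusp.* For small $t>0$, choose a positive, nondecreasing, concave $C^1$ function $\sigma$ with
$$\sigma(t)\to0\quad\text{and}\quad e(2t)/\sigma(t)\to0\qquad(t\downarrow0).$$
For example, let $\sigma_0$ be the least concave majorant of $t+\sqrt{e(2t)}$, and take $\sigma(t)=\int_1^2\sigma_0(st)\,ds$.

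Put $w(t)=t\sigma(t)$ for $t>0$ and $w(t)=0$ for $t\le0$. Then $w$ is $C^1$ near $0$, with
$$w'(0)=0,\qquad w'\ge0,\qquad tw'(t)\le2w(t).\tag{10}$$
Define
$$\varphi(t,y,\xi)=\min\bigl\{\,y+w(t),\ \ |\xi|+(y-w(t))_+\bigr\}.$$
Then
$$|\varphi-y|\le w(t).\tag{11}$$
By the rules for sums, maxima and minima, every $p\in\partial\varphi(x)$ has the form
$$p=\bigl((s_1-s_2)w'(t),\ s_1+s_2,\ \zeta\bigr),\tag{12}$$
where $s_1,s_2\ge0$, $s_1+s_2\le1$, $|\zeta|\le1$ and $\zeta\cdot\xi\ge0$. If $|y|+|\xi|<w(t)$, then $\varphi=|\xi|$ near $x$. Hence
$$|y|+|\xi|<w(t)\quad\Longrightarrow\quad s_1=s_2=0.\tag{13}$$

c) *The new function.* Fix $r<\varepsilon$ so small that $m(r)<\eta/4$, $\|S\|r\le\eta/8$, and $w'\le1$ on $[-r,r]$. In particular $|p|\le2$ in (12). Put $R=4/\gamma$. For small $\rho\in(0,\eta/16)$ define
$$\psi_1(x)=\tfrac12x^TSx+\rho\varphi(x)+\tfrac\eta2\bigl(|x|-R\rho\bigr)_+,\qquad \psi_2(x)=\psi(x)-\eta\bigl(r-|x|\bigr)_+.$$
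Let $\tilde c=\max\{\psi_1,\psi_2\}$ on $B_r(0)$, and $\tilde c=\psi$ elsewhere.

On $B_r(0)$ the generalized gradients of $\psi_1$ have norm at most $3\eta/4$, and $\psi_1(0)=0$. So $\tilde c=\psi_2$ near the sphere $|x|=r$. It follows that $\tilde c$ is Lipschitz and satisfies (iii).

Since $\psi_2(0)=-\eta r$, we have $\tilde c=\psi_1$ on a neighborhood of $B_{R\rho}(0)$ when $\rho$ is small. By (10) and (11), $\nabla\tilde c(0)=(0,\rho,0)$, which proves (i).

If $R\rho<|x|\le r$, every generalized gradient $p$ of $\psi_1$ or of $\psi_2$ satisfies $p\cdot x\ge\eta|x|/4$; for $\psi_2$ we use (1). The same then holds for $\tilde c$. As $m(r)<\eta/4$, no such $x$ is a generalized equilibrium.

d) *The inner ball.* Suppose that $x$ is a generalized equilibrium with $0<|x|\le R\rho$. Then
$$Mx+\lambda x+\rho p=E,\tag{14}$$
where $p\in\partial\varphi(x)$, $E=P(x,\psi_1(x))-\mathcal Ax$, and $\lambda\ge0$, with $\lambda=0$ unless $|x|=R\rho$. By (9) and (11),
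$$|E|\le e(|x|)|x|+C\rho\bigl(|y|+w(t)\bigr).\tag{15}$$
We show that this is impossible for small $\rho$. In what follows $o(\cdot)$ refers to $\rho\to0$, uniformly for $|x|\le R\rho$. Thus $|E|=o(|x|)$ and $w(t)=o(|x|)$.

If $|x|=R\rho$, then (8) and (14) give $4\rho\le2\rho+o(\rho)$, which is false. So $\lambda=0$. Now substitute (12) in (14). The second component gives
$$0\le\rho(s_1+s_2)\le\beta t+|E|.\tag{16}$$
The first component, with (10) and (16), gives
$$5\beta|y|\le(\beta t+|E|)\,w'(t)+|E|\le2\beta w(t)+2|E|.\tag{17}$$
Taking the inner product of the remaining components with $\xi$ gives
$$\beta|\xi|\le|E|.\tag{18}$$

So $y$, $\xi$ and the negative part of $t$ are all $o(|x|)$. Hence $t\ge|x|/2>0$. By the choice of $\sigma$, (15) now improves to $|E|=o(|y|+w(t))$. Then (17) and (18) yield
$$|y|\le\bigl(\tfrac25+o(1)\bigr)w(t),\qquad|\xi|=o(w(t)).$$
By (13), $s_1=s_2=0$. The second component of (14) becomes $\beta t\le|E|=o(t)$, a contradiction. This proves (ii). ∎

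**Remark.** The twist is used in the choice of $M$. Inequality (17) needs the first component of $Mx$ to contain no multiple of $t$. Inequality (8) needs $M$ to have no real eigenvalue $\le0$. No symmetric matrix has both properties.

## IV The Integrability Criterion

Let outputs range over the cube $Q=[0,1]^n$. Let $P:Q\times\mathbb R\to\mathbb R^n$ be continuous, and suppose there are constants $p_-,p_+$ with
$$0<p_-\le P_i\le p_+\qquad(i=1,\dots,n).\tag{19}$$

A cost function $c$ is *admissible* if it is differentiable on a neighborhood of $Q$, its partial derivatives are positive on $Q$, and for $x\in Q$
$$\frac{\partial c}{\partial x_i}(x)<P_i(x,c(x))\ \text{ if }x_i=0,\qquad \frac{\partial c}{\partial x_i}(x)>P_i(x,c(x))\ \text{ if }x_i=1.\tag{20}$$
Thus the first unit of each good is worth more than it costs, and the last is worth less. By the Poincaré–Miranda form of Brouwer's theorem, every admissible $C^1$ cost function has an equilibrium.

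**The Integrability Criterion.** The inverse demand $P$ satisfies the *Integrability Criterion* if it has no twist points. That is, at every interior point of $Q\times\mathbb R$ where $P$ is differentiable,
$$\frac{\partial P_i}{\partial x_j}+P_j\frac{\partial P_i}{\partial z}=\frac{\partial P_j}{\partial x_i}+P_i\frac{\partial P_j}{\partial z}\qquad(i,j=1,\dots,n).$$

We say that $P$ is *generated by a utility function* $W$ if $W:Q\times\mathbb R\to\mathbb R$ is continuous and strictly decreasing in $z$, and each nonempty level set of $W$ is the graph of a $C^1$ function $\Phi$ on $Q$ with
$$\nabla\Phi(x)=P(x,\Phi(x)).\tag{21}$$
Prices are then the marginal rates of substitution of a single consumer.

**Remarks.** When $n=1$ the Criterion always holds. When $P$ is Lipschitz and does not depend on $z$, it says that $P$ is a gradient, so that consumer's surplus is well defined. Aggregate demand need not satisfy it, even when every consumer maximizes utility. Section VI gives an example.

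## V The Integrability Criterion Is Sufficient

This direction follows from classical arguments.

**Theorem 1.** *Let $P$ be Lipschitz and satisfy (19). If $P$ satisfies the Integrability Criterion, it is generated by a utility function. If it is generated by a utility function, every admissible cost function has an equilibrium.*

**Proof.** Under the Criterion, the Lipschitz Frobenius Theorem of the Appendix gives solutions $\Phi(\cdot,s)$ of (21). They are continuous in $(x,s)$ and strictly increasing in $s$, and $\Phi(x,s)-s$ is bounded. So the equation $W(x,\Phi(x,s))=-s$ defines a utility function generating $P$.

Now let $W$ generate $P$, and let $c$ be admissible. Let $\bar x$ maximize $W(x,c(x))$ on $Q$, and let the level set through $(\bar x,c(\bar x))$ be the graph of $\Phi$. Since $W$ decreases in $z$, we have $c\ge\Phi$ on $Q$, with equality at $\bar x$.

If $\bar x_i=0$, it follows that $\partial(c-\Phi)/\partial x_i\ge0$ at $\bar x$, contrary to (20) and (21). The case $\bar x_i=1$ is excluded in the same way. So $\bar x$ is interior, and
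$$\nabla c(\bar x)=\nabla\Phi(\bar x)=P(\bar x,c(\bar x)).\qquad∎$$

## VI The Integrability Criterion Is Necessary

The converse requires differentiability of $P$ at only one point.

**Theorem 2.** *Let $n\ge2$. Let $P$ be continuous and satisfy (19), and suppose it has a twist point $(\bar x,\bar z)$. Then there is an admissible cost function with no equilibrium. It can be chosen Lipschitz, and $C^\infty$ except at $\bar x$.*

**Proof.** Begin with
$$c_0(x)=\bar z+\sum_{i=1}^n\max\bigl\{\tfrac12p_-(x_i-\bar x_i),\ 2p_+(x_i-\bar x_i)\bigr\}.$$
If $x_i\ne\bar x_i$, the $i$th component of every generalized gradient at $x$ is $p_-/2$ or $2p_+$, according as $x_i<\bar x_i$ or $x_i>\bar x_i$. So $\bar x$ is the only generalized equilibrium, and all generalized gradients satisfy the inequalities in (20). At $\bar x$ there is a kink, and by (19) its shape is positive off the origin.

Apply part (B) of the Fundamental Lemma, with $\varepsilon<p_-/2$ and with $B_\varepsilon(\bar x)$ in the interior of $Q$. Then apply the Smoothing Lemma of the Appendix with $F=\{\bar x\}$ and $K=\emptyset$. For $\mathcal O$ take the set of $(x,z,p)$, with $x\ne\bar x$, such that:

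- $0<p_i<3p_+$ for all $i$;
- if $x\in Q$, then $p\ne P(x,z)$;
- if $x\in Q$ and $x_i=0$, then $p_i<P_i(x,z)$;
- if $x\in Q$ and $x_i=1$, then $p_i>P_i(x,z)$.

This set is open. The resulting function is admissible and Lipschitz, and no point other than $\bar x$ is an equilibrium. By conclusion (i) of the Fundamental Lemma, $\bar x$ is not an equilibrium either. ∎

**Corollary 2a.** *Let $n\ge2$, and let $P$ be Lipschitz and satisfy (19). The following are equivalent:*

*i) every admissible cost function has a marginal cost pricing equilibrium;*

*ii) $P$ satisfies the Integrability Criterion;*

*iii) $P$ is generated by a utility function.*

**Proof.** Theorem 2 shows that (i) implies (ii). Theorem 1 shows that (ii) implies (iii), and that (iii) implies (i). ∎

**Remark.** For the cost function of Theorem 2, the point $\bar x$ is still a generalized equilibrium. Otherwise the Smoothing Lemma would produce a smooth admissible cost function with no equilibrium. So Clarke's pricing rule selects exactly one output. Marginal costs exist there, and they differ from the selected prices.

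**Example.** There are two outputs and two consumers. Consumer $i$ owns $e_i>0$ units of the numeraire and has utility $x_im_i$, where $m_i$ is his consumption of the numeraire. Each receives half of the firm's profit $p\cdot x-z$, or pays half of its loss. Utility maximization gives
$$2p_ix_i=e_i+\tfrac12(p\cdot x-z),$$
which is equivalent to
$$4p_1x_1=3e_1+e_2-2z,\qquad4p_2x_2=e_1+3e_2-2z.\tag{22}$$
For positive outputs these equations define $P$, and
$$\mathcal A_{12}-\mathcal A_{21}=\frac{e_1-e_2}{4x_1x_2}.$$

Suppose first that $e_1=e_2=2$. Let $c$ be differentiable, with $c(0)=0$ and with $\{x\ge0:c(x)\le4\}$ bounded. A maximizer of $x_1x_2(4-c(x))^2$ on that set is interior, and its first order conditions are (22) with $p=\nabla c(x)$ and $z=c(x)$. So an equilibrium exists.

Now transfer one unit of wealth, so that $(e_1,e_2)=(3,1)$. Then (22) reads
$$p_1x_1=\tfrac12(5-z),\qquad p_2x_2=\tfrac12(3-z).\tag{23}$$
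Take $c_0(x)=\sum_i\max\{x_i/2,\ 3x_i-5/2\}$, and consider $x\ge0$, $z=c_0(x)$ and $p\in\partial c_0(x)$. If some $x_i>1$, then $p_ix_i>3$, and (23) fails. Otherwise $z\le1$, so both right sides are at least $1$, and (23) fails if some $x_i<1$. The remaining point $x=(1,1)$ is a kink of positive shape, with $\bar z=1$ and $\bar p=(2,1)$.

Apply part (B) of the Fundamental Lemma. Then smooth, with $K=\{0\}$, keeping both marginal costs above $1/4$ and avoiding the closed set defined by (23) and $x\ge0$. We obtain a differentiable cost function with $c(0)=0$. With this technology the economy has an equilibrium when wealth is divided $(2,2)$, and none when it is divided $(3,1)$.

The technology in Theorem 2 was chosen for the purpose. When twist points are dense, we can start from any $C^1$ technology whose equilibria form a compact set.

**Theorem 3.** *Let $n\ge2$, let $c_0$ be $C^1$ on an open set $U\subseteq\mathbb R^n$, and let $P$ be continuous on an open set containing the graph of $c_0$. Suppose that the set $Z$ of equilibria of $c_0$ is compact, and that twist points are dense in a neighborhood of $\{(x,c_0(x)):x\in Z\}$. Then for every open $V$ with $Z\subseteq V\subseteq U$ and every $\varepsilon>0$ there is a differentiable function $c$ on $U$ such that:*

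*i) $c$ has no equilibrium;*

*ii) $|c-c_0|<\varepsilon$ and $|\nabla c-\nabla c_0|<\varepsilon$ on $U$;*

*iii) $c=c_0$ outside a compact subset of $V$, and $c$ is $C^1$ outside a finite set.*

**Remark.** If $P$ is real analytic on a connected open set and has one twist point, its twist points are dense. This is the case in the Example whenever $e_1\ne e_2$.

**Proof of Theorem 3.** We reduce the equilibria to finitely many kinks.

a) Shrink $V$ so that its closure is a compact subset of $U$ and twist points are dense near the graph of $c_0$ over that closure. Choose a smooth $\chi:U\to[0,1]$, with compact support in $V$, equal to $1$ on an open set $V_0\supseteq Z$. Decreasing $\varepsilon$, assume that
$$|\nabla c_0(x)-P(x,c_0(x))|\ge2\varepsilon\qquad(x\in\overline V\setminus V_0).\tag{24}$$

b) Take the cubical grid of side $\delta$, and divide each cube into $n!$ simplices in the standard way. Consider the finitely many simplices that meet the support of $\chi$. For small $\delta$ they lie in $V$. Each vertex has at most $d$ neighbors, where $d$ depends only on $n$.

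Put $a=\varepsilon/(8\sqrt n)$. Taking the vertices $v$ one at a time, choose numbers $z_v$ with $|z_v-c_0(v)|\le a\delta$ and
$$\bigl|z_v-z_{v'}-P(v,c_0(v))\cdot(v-v')\bigr|\ge\frac{a\delta}{2d}$$
for each earlier neighbor $v'$. This is possible because the earlier neighbors exclude intervals of total length at most $a\delta$.

Let $\ell$ be the piecewise affine function with these values, and put $c_1=c_0+\chi(\ell-c_0)$. As $\delta\to0$ we have $\ell-c_0=O(\delta)$. On each simplex, the partial derivatives of $\ell$ are difference quotients along edges, so they are within $2a+o(1)$ of those of $c_0$. Using (24) and uniform continuity, we can therefore fix $\delta$ so that:

- $|c_1-c_0|<\varepsilon/2$, and $|p-\nabla c_0(x)|<\varepsilon/2$ for all $p\in\partial c_1(x)$;
- $c_1$ has no generalized equilibrium outside $V_0$;
- whenever $x$ lies in a simplex having $vv'$ as an edge,
$$z_v-z_{v'}\ne P(x,\ell(x))\cdot(v-v').\tag{25}$$

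By compactness, these properties persist if the finitely many points $(v,z_v)$ are moved slightly, and the moved simplices still form a triangulation. So we may assume that every $(v,z_v)$ is a twist point.

c) On $V_0$ we have $c_1=\ell$. If $x\in V_0$ is not a vertex, all the $n$-simplices containing $x$ share an edge $vv'$. Every $p\in\partial\ell(x)$ then satisfies $p\cdot(v-v')=z_v-z_{v'}$. By (25), $x$ is not a generalized equilibrium.

d) Suppose that a vertex $v\in V_0$ is a generalized equilibrium. Let $\psi$ be the homogeneous function that agrees near $0$ with
$$x\mapsto\ell(v+x)-z_v-P(v,z_v)\cdot x.$$
By (25), $\psi(v'-v)\ne0$ for every neighbor $v'$. The simplicial cones containing a given $x\ne0$ share one of these edge directions, so $0\notin\partial\psi(x)$, as in (c). Hence $v$ is a kink.

If the numbers $\psi(v'-v)$ all have the same sign, part (B) of the Fundamental Lemma applies. Suppose they do not. The link of $v$ is a sphere of dimension $n-1\ge1$, and so is connected. Some $n$-simplex at $v$ therefore has edges of both signs. The interior of its cone contains a zero of $\psi$, and part (A) applies.

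e) Apply the Fundamental Lemma at each of these vertices, in disjoint balls in $V_0$ so small that the bounds in (ii) hold for values and generalized gradients. Let $F$ be the set of these vertices. Let $K$ be the complement in $U$ of an open neighborhood of the support of $\chi$ whose closure lies in $V$. Now apply the Smoothing Lemma, with $\mathcal O$ defined by
$$|z-c_0(x)|<\varepsilon,\qquad|p-\nabla c_0(x)|<\varepsilon,\qquad p\ne P(x,z).\qquad∎$$

## VII Several Constraints

We return to the general system (2). Let $\pi$ be a nowhere vanishing $C^1$ field on an open set in $\mathbb R^N$, and let $h_0$ be a $C^2$ map to $\mathbb R^k$, where $k\ge1$. A Lagrange point $\bar u$ of $h_0$ is *regular* if the Jacobian of the system (2) with respect to $(u,\mu)$ is nonsingular there.

A differentiable map $h$ is an *$\varepsilon$-perturbation* of $h_0$ on $V$ if $|h-h_0|<\varepsilon$ and $\|h'-h_0'\|<\varepsilon$ throughout $V$. We distinguish two kinds of Lagrange points.

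- The point $\bar u$ *survives* if, for every neighborhood $V$ of $\bar u$, there is an $\varepsilon>0$ such that every $\varepsilon$-perturbation on $V$ has a Lagrange point in $V$.
- The point $\bar u$ is *removable* if it has arbitrarily small open neighborhoods $V$ with the following property. For every $\varepsilon>0$, some $\varepsilon$-perturbation, equal to $h_0$ outside a compact subset of $V$, has no Lagrange point in $V$.

If only $C^1$ perturbations were allowed, degree theory would show that every regular Lagrange point survives.

**Theorem 4.** *Let $N-k\ge2$, and let $\bar u$ be a regular Lagrange point of $h_0$. Consider the following condition.*

*(\*) Near $\bar u$ there are a $C^1$ function $f$ and a positive continuous function $\lambda$ with $\pi=\lambda f'$, and $\bar u$ is a strict local maximizer or minimizer of $f$ subject to $h_0=0$.*

*A) If (\*) holds, then $\bar u$ survives.*

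*B) If (\*) fails, then $\bar u$ is removable.*

**Proof.** Regard $\pi$ as a 1-form. Regularity implies that $h_0'(\bar u)$ has rank $k$, and the multiplier is nonzero because $\pi(\bar u)\ne0$.

The assertions are unaffected by $C^2$ changes of coordinates, by invertible linear changes of the constraints, and by multiplying $\pi$ by a positive $C^1$ function. So, with $n=N-k$, we may assume that
$$u=(x,z,v)\in\mathbb R^n\times\mathbb R\times\mathbb R^{k-1},\qquad\bar u=0,\qquad h_0=(z,v),$$
$$\pi=dz-P\cdot dx-G\cdot dv,\qquad P(0)=0,\quad G(0)=0.$$
Regularity now says that $H=P_x(0)$ is nonsingular.

**Part A.** We use the non-$C^1$ multiplier rule [12], [16, Theorem 1.C]. It states that multipliers exist at a constrained local extremum if $f$ and $h$ are differentiable there, $h$ is continuous nearby, and $h'$ has rank $k$ there.

Suppose $0$ is a strict local maximizer; the other case is the same. Choose closed balls $D$ and $D'$ about the origin, with $D\times D'\subseteq V$, such that $f(x,0,0)<f(0)$ on the boundary of $D$.

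Let $h$ be an $\varepsilon$-perturbation, with $\varepsilon$ small. Its zeros in $D\times D'$ form a compact set on which $|(z,v)|\le\varepsilon$. This set contains a point with $x=0$, by Brouwer's theorem applied to $(z,v)\mapsto(z,v)-h(0,z,v)$. So the maximum of $f$ on it is attained in the interior of $D\times D'$. There $h'$ has rank $k$, and the multiplier rule gives a Lagrange point.

**Part B.** Let $D$ be any closed ball about $0$ so small that
$$\|P_x(x,0,0)-H\|<\frac1{2\|H^{-1}\|}\qquad(x\in D).\tag{26}$$
Fix a smooth cutoff function $\chi$, supported in the interior of $D$ and equal to $1$ near $0$.

Consider constraint sets of the form $z=c(x)$, $v=b(x)$, with $b$ smooth. The form $\pi$ pulls back under $(x,z)\mapsto(x,z,b(x))$ to $dz-P^b\cdot dx$, where
$$P^b(x,z)=P(x,z,b(x))+b'(x)^TG(x,z,b(x)).$$
So the Lagrange points on such a set are the equilibria of $c$ for $P^b$.

It suffices to find $b$ and a differentiable $c$, compactly supported in the interior of $D$ and arbitrarily small together with their derivatives, with no equilibrium in $D$. For we can then put
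$$h(x,z,v)=(z,v)-\chi_1(z,v)\,(c(x),b(x)),$$
where $\chi_1$ is a fixed cutoff function equal to $1$ near $0$. For small $b$ and $c$, the zeros of $h$ lie where $\chi_1=1$.

There are two cases.

a) *At points $u^*=(x^*,z^*,v^*)$ arbitrarily near $0$, the form $d\pi$ does not vanish on $\ker\pi$.*

We can choose an arbitrarily small matrix $B$ such that $d\pi$ does not vanish on the $n$-dimensional subspace of $\ker\pi(u^*)$ where $dv=B\,dx$. Otherwise, since its restriction depends polynomially on $B$, it would vanish for all $B$. By density it would vanish on all $n$-dimensional subspaces of $\ker\pi(u^*)$, which is impossible for $n\ge2$.

Put
$$b(x)=\chi(x)\bigl(v^*+B(x-x^*)\bigr),\qquad c_0(x)=\chi(x)\bigl(z^*+P^b(x^*,z^*)\cdot(x-x^*)\bigr).$$
The kernel of $dz-P^b\cdot dx$ has the basis $\partial_{x_i}+P^b_i\partial_z$. In this basis the exterior derivative of that form has the matrix $\mathcal A-\mathcal A^T$, where $\mathcal A$ is the Antonelli matrix of $P^b$. So $(x^*,z^*)$ is a twist point of $P^b$. Since $P^b$ is $C^1$, so are all nearby points.

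As $u^*$ and $B$ tend to $0$, the functions $b$ and $c_0$ tend to $0$ in $C^2$. The map $x\mapsto P^b(x,c_0(x))-\nabla c_0(x)$ therefore tends to $P(x,0,0)$ in $C^1$. By (26) it is eventually injective on $D$. Then $x^*$ is the only equilibrium of $c_0$ in $D$, and Theorem 3 removes it.

b) *The form $d\pi$ vanishes on $\ker\pi$ throughout a neighborhood of $0$.*

By the classical Frobenius theorem, $\pi=\lambda f'$ near $0$, with $f$ of class $C^1$ and $\lambda$ positive and continuous ([8], [13, Chapter VI]). Also $H$ is symmetric, and
$$f(x,0,0)-f(0)=-\frac{x^THx}{2\lambda(0)}+o(|x|^2).$$
Since (\*) fails, $H$ is indefinite. Rotate the coordinates so that $H$ is diagonal, and let $s_i$ be the sign of $-H_{ii}$. Put
$$b=0,\qquad\psi(x)=\sum_is_i|x_i|,\qquad c_0=\delta\chi\psi,\qquad X(x)=(s_1x_1,\dots,s_nx_n).$$
Near $0$, every $p\in\partial c_0(x)$ satisfies
$$\bigl(p-P(x,c_0(x),0)\bigr)\cdot X(x)=\delta\sum_i|x_i|+\sum_i|H_{ii}|x_i^2+o(|x|^2)+O(\delta|x|^2).$$
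For all small $\delta>0$ this is positive on a fixed punctured neighborhood of $0$. On the rest of $D$, $|P(x,0,0)|$ is bounded away from zero by (26). So for small $\delta$ the origin is the only generalized equilibrium in $D$.

The origin is a kink with shape $\delta\psi$. That function is linear on the open positive orthant, and it has a zero there because both signs occur among the $s_i$. Part (A) of the Fundamental Lemma, followed by smoothing as in step (e) of the proof of Theorem 3, gives the required $c$. ∎

## VIII Comparison of $C^1$ and Differentiable Constraints

With $C^1$ data, topology forces solutions of first order conditions that are neither maxima nor minima. Two familiar instances show what is lost with differentiable data.

First, a $C^1$ function on a torus of dimension $n$ has at least $n+1$ critical points, by the theorem of Lusternik and Schnirelmann.

**Corollary 4a.** *Every compact connected smooth manifold without boundary, of dimension at least two, carries a differentiable function with exactly two critical points.*

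**Proof.** There is a Morse function $f$ with just one local maximum and one local minimum [22]. In a chart about each of its other critical points, apply case (b) of the preceding proof to $P=-\nabla f$. This gives a compactly supported differentiable function $c$ such that $f+c$ has no critical point in the chart. ∎

Second, a $C^1$ sphere in $\mathbb R^3$ is tangent somewhere to the planes $\ker\pi$ of any nonvanishing continuous field $\pi$. Otherwise it would carry a continuous nonvanishing covector field.

**Corollary 4b.** *Let $\pi=dz-y\,dx+x\,dy$ on $\mathbb R^3$. For every $\varepsilon>0$, the constraint $x^2+y^2+z^2-1=0$ has an $\varepsilon$-perturbation with no Lagrange point.*

**Proof.** The Lagrange points of the sphere are its two poles, and both are regular. The form $d\pi=2\,dx\wedge dy$ is nonzero on $\ker\pi$ at every point. So case (a) of the preceding proof removes both poles. ∎

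Our results have limits that should be kept in view. They concern exact solutions, and say nothing against approximate equilibria. Theorem 3 is an approximation theorem, and does not assert that nonexistence is typical. Finally, the equivalence in Corollary 2a is proved for Lipschitz demand. For merely continuous demand, Theorem 2 applies when there is a twist point, and we leave the remaining cases open.

## IX Appendix

The two results collected here are known. We include short proofs of the forms we use. For sharper smoothing theorems see [7].

**Smoothing Lemma.** *Let $c$ be locally Lipschitz on an open set $U\subseteq\mathbb R^n$, and differentiable at the points of a finite set $F$. Let $K$ be closed in $U$ and disjoint from $F$, and let $c$ be $C^1$ near $K$. Let $\mathcal O$ be an open set containing all $(x,c(x),p)$ with $x\in U\setminus F$ and $p\in\partial c(x)$. Then there is a differentiable function $\hat c$ on $U$ such that:*

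*i) $\hat c=c$ on $K\cup F$, and $\nabla\hat c=\nabla c$ on $F$;*

*ii) $\hat c$ is $C^1$ on $U\setminus F$, and $C^\infty$ there if $K$ is empty;*

*iii) $(x,\hat c(x),\nabla\hat c(x))\in\mathcal O$ for all $x\in U\setminus F$.*

**Proof.** If $F$ is nonempty, shrink $\mathcal O$ so that $|z-c(x)|<\operatorname{dist}(x,F)^2$ on it.

For each compact $T\subseteq U\setminus F$ there is a $\delta_T>0$ with this property: $(x,z,p)\in\mathcal O$ whenever $x\in T$, $|z-c(x)|<\delta_T$, and $p$ is within $\delta_T$ of the convex hull of $\partial c(B_{\delta_T}(x))$. Indeed, by upper semicontinuity and convexity, a sequence of counterexamples with $\delta_T\to0$ would accumulate at some $(x,c(x),p)$ with $p\in\partial c(x)$.

Choose a locally finite smooth partition of unity $(\chi_i)$ on $U\setminus F$, with compact supports, such that $c$ is $C^1$ near each support that meets $K$. For those $i$ put $c_i=c$. For the others let $c_i$ be a mollification of $c$ near the support of $\chi_i$. Put $\hat c=\sum_i\chi_ic_i$, so that
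$$\nabla\hat c=\sum_i\chi_i\nabla c_i+\sum_i(c_i-c)\nabla\chi_i.$$
The first sum is an average of gradients of $c$ at nearby points. The second sum, and $\hat c-c$, are small when the mollification radii are small. Each support meets only finitely many others, so the radii can be chosen to meet the tolerance $\delta_T$ on every support $T$.

This gives (ii) and (iii). Put $\hat c=c$ on $F$. Then (i) follows from the choice of the $c_i$ and the bound $|\hat c-c|\le\operatorname{dist}(\cdot,F)^2$. ∎

For general versions of the next theorem see [24].

**Lipschitz Frobenius Theorem.** *Let $P$ be bounded and Lipschitz on $Q\times\mathbb R$, with $\mathcal A$ symmetric almost everywhere. Then (21) has $C^1$ solutions $\Phi(\cdot,s)$, $s\in\mathbb R$, such that $\Phi$ is continuous, $\Phi$ is strictly increasing in $s$, and $\Phi(x,s)-s$ is bounded.*

**Proof.** Move the center of $Q$ to the origin. Let $z(\tau)$ solve
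$$\dot z=P(\tau x,z)\cdot x,\qquad z(0)=s,$$
and put $\Phi(x,s)=z(1)$. All the assertions except (21) follow from the standard theory of ordinary differential equations.

If $P$ is smooth, differentiation shows that $\Delta=\nabla_xz-\tau P(\tau x,z)$ satisfies
$$\dot\Delta=(P_z\cdot x)\,\Delta+\tau(\mathcal A^T-\mathcal A)x,\qquad\Delta(0)=0.\tag{27}$$
Apply this to a mollification $P^\delta$ of $P$, on a slightly smaller cube. Since $P$ is Lipschitz, the Antonelli matrix of $P^\delta$ differs by $O(\delta)$ from the mollification of $\mathcal A$, which is symmetric. So (27) and Gronwall's inequality give
$$\nabla\Phi^\delta=P^\delta(x,\Phi^\delta)+O(\delta).$$
Letting $\delta\to0$ gives (21) in the interior of $Q$, and continuity extends it to the boundary. ∎

## X Historical Comments and Comparisons

**Multipliers without $C^1$.** Halkin [12] proved a multiplier rule for equality constraints that are continuous near the optimum and differentiable at it. Hurwicz and Richter [16] obtained such a rule together with minimal constraint qualifications. Both start from a point known to be an extremum. Theorem 4.A is an application of their rule. Theorem 4.B is a converse: under its hypotheses, the rule accounts for every regular solution that survives.

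**Marginal cost pricing.** The classical case for the rule is Hotelling's [14], and Guesnerie [11] studied it in nonconvex general equilibrium. Beato [1], among others, proved existence for smooth technologies. For nonsmooth technologies, the existence theory of Bonnisseau and Cornet [2] uses Clarke's normal cone.

Jouini [17] showed how large that cone can be. Khan [18] examined the smaller limiting cone, for which existence can fail at kinks. Bonnisseau, Cornet and Czarnecki [3] introduced a tighter pricing rule than Clarke's.

Our technologies have no kinks. Theorem 2 therefore rules out a general existence theorem for *any* pricing rule that prescribes the actual marginal costs wherever they exist. Corollary 2a identifies, among Lipschitz demands satisfying (19), exactly those for which existence is retained. We know of no earlier characterization of this kind.

**Integrability.** The symmetry conditions on (4) go back to Antonelli. Debreu [8] discusses them for smooth preferences, and Hurwicz and Richter [15] relate them to Ville's axiom. That equal endowments produce a representative consumer in our Example is an instance of Eisenberg's aggregation theorem [9]. Theorem 1 is a routine consequence of this theory. The new implication is the converse, which derives a utility function from the existence of equilibria alone.

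**Properties of derivatives.** Several consequences of continuity are known to hold for derivatives. Malý [20] extended Darboux's theorem by showing that a gradient maps a convex body onto a connected set. Csörnyei, O'Neil and Preiss [6], and Elekes, Keleti and Prokaj [10], showed that a composition of two derivatives mapping an interval into itself has a fixed point. In the opposite direction, Buczolich [4] showed that the Denjoy–Clarkson property fails for gradients in the plane. Corollary 2a determines when the Poincaré–Miranda theorem [21] holds for the equation (3).

**Related constructions.** There is a smooth analogue of the role played by twist points. Laudenbach and Sikorav [19] and Polterovich [23] showed that a closed connected non-Lagrangian submanifold of middle dimension can be displaced from itself by a Hamiltonian flow, provided its normal bundle has a nonvanishing section. There the topological obstruction is assumed to be absent. In Theorem 2 it is present, and mere differentiability circumvents it.

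Placing a triangulation in general position with respect to a field of planes, as in the proof of Theorem 3, is an idea of Thurston [25].
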